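# Projections Outperform Penalties for Fine-Tuning, Even with Early Stopping

Claude

*Autonomous unpublished manuscript*

## Abstract

A fine-tuned network can be kept near its pre-trained weights by a penalty or by a projection. Projections have been observed to work better, but generalisation bounds describe only the final weights and cannot explain why. We prove an exponential separation between the two training procedures. For every non-zero pre-trained ReLU network of depth at least four, there are tasks on which projected gradient flow attains excess risk $1/m$ from $m$ examples. Penalising the same distance leaves excess risk at least $(\log m)^{-11}$, for every penalty strength and every stopping time. The lower bound covers all the usual matrix norms and any power below a third of the depth. We also exhibit a network on which row-wise rescaling learns at rate $1/m$, while Euclidean penalties, Euclidean constraints and the row-wise penalty each fall short by a constant, even when every layer is tuned separately.

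## 1 Introduction

When labelled data are scarce, it is usual to adapt a network trained elsewhere and to discourage its weights from moving far. Two design choices arise: how distance is measured, and whether it is penalised or constrained. Gouk, Hospedales and Pontil (2021) compared the four combinations given by the Frobenius norm and the maximum absolute row sum (MARS) norm. Their projection methods, $\ell^2$-PGM and MARS-PGM, ranked above the penalty methods $\ell^2$-SP and MARS-SP, and MARS-PGM ranked first.

Existing theory does not account for this ranking. A Rademacher bound applies to every network in a ball, however that network was found. Gouk et al. suggest that penalties do worse because training stops before it converges. This leaves open whether a better multiplier, longer training or a well chosen stopping time would close the gap. To decide the question, one has to control every network that the penalised algorithm ever visits.

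We do this for gradient flow on ReLU networks with arbitrary widths and arbitrary pre-trained weights. The obstruction is caused by depth. As the weights of an $L$-layer network grow, their effect on the loss grows with degree $L$, which is much faster than the penalty grows. A multiplier small enough to let training begin is therefore negligible by the time the network makes useful predictions. The network then overfits, and it cannot recover because the objective never increases. A constraint offers no resistance inside its ball, and we show that it continues to hold back the overfitting without trapping the optimiser.

Theorem 1 gives the lower bound for penalties, and Theorem 2 gives the guarantee for projection onto the MARS ball. Theorem 3 concerns the cheaper rescaling step that Gouk et al. implemented. It separates that method from the other three, and from unregularised training, when the competitors may tune each layer separately.

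## 2 Related Work

The $\ell^2$-SP penalty is due to Li, Grandvalet and Davoine (2018). Following Gouk et al., bounds for constrained fine-tuning were refined by Li and Zhang (2021) and Ju et al. (2022), and Tian et al. (2023) learn the radii. For convex models, penalties and constraints produce the same solutions (Oneto et al., 2016). It is well known that non-convexity breaks this correspondence, but that fact does not show that either family generalises better. Taheri et al. (2021) and Zhang and Wang (2023) analyse global minimisers of penalised objectives, using a modified penalty and a parallel architecture, respectively.

The closest lower bounds are those of Ng (2004) and Warmuth and Vishwanathan (2005). They apply to algorithms that are rotation invariant or remain in the span of the data. Penalties of $\ell^1$ type, including MARS, are the standard way to escape those bounds. Theorem 1 shows that in a deep network they need not do so. The closest result on penalties is that of Ziyin and Ueda (2022), who show that weight decay creates a barrier around the origin of a deep linear network. A barrier of this kind is the first step of our proof.

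We borrow several other ideas. Lemma 1 adapts the normalised-margin argument of Lyu and Li (2020). Inputs made of a signal and an example-specific part are common in work on benign overfitting (Cao et al., 2022). Theorem 3 combines gradient starvation (Pezeshki et al., 2021), incremental learning in diagonal networks (Gissin et al., 2020) and the balancedness identity of Du et al. (2018).

To our knowledge, no earlier result separates a penalty from the constraint on the same norm, in test error, at all multipliers and all stopping times.

## 3 Lower Bounds for Penalty Methods

We consider networks
$$h_0(x)=x,\qquad h_j(x)=\varphi(W_jh_{j-1}(x))\quad (j<L),\qquad f_W(x)=h_L(x)=W_Lh_{L-1}(x)\in\mathbb R,$$
where $\varphi$ is the ReLU or the identity. For a vector, a matrix or a list of matrices, $\|\cdot\|$ and $\|\cdot\|_1$ denote the entrywise $\ell^2$ and $\ell^1$ norms. The MARS norm is $\|V\|_\infty=\max_a\sum_b|V_{ab}|$.

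Labels lie in $\{0,1\}$, and $\hat R(W)$ is the mean squared error on $m$ independent examples. The risk is $R(W)=\mathbb E(f_W(x)-y)^2$, and the excess risk is
$$\mathcal E(W)=\mathbb E\big(f_W(x)-\mathbb E[y\mid x]\big)^2 .$$

**Training.** Backpropagation gives $\nabla_{W_j}f_W(x)=b_j(x)h_{j-1}(x)^T$. At a ReLU kink we allow any derivative in $[0,1]$, and any convex combination of the resulting gradients. Every such choice satisfies
$$\langle b_j,W_jh_{j-1}\rangle=\langle b_j,h_j\rangle=f_W(x),\qquad \|b_j\|\le\prod_{l>j}\|W_l\|. \tag{1}$$
Write $g=-\nabla\hat R(W)$, and let $W^0$ be the pre-trained weights. Given a norm $\mathcal N$, a power $p\ge1$ and a multiplier $\lambda\ge0$, let $\Omega(W)=\mathcal N(W-W^0)^p$. A *penalised flow* is a locally absolutely continuous curve that starts at $W^0$ and satisfies, at almost every time,
$$\dot W=g-\lambda G,\qquad G\in\partial\Omega(W).$$
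This is the usual small-step model of subgradient descent (Davis et al., 2020; Bolte and Pauwels, 2021). Our results hold for every solution.

We call $\mathcal N$ *$\kappa$-admissible* if $\|V\|/\kappa\le\mathcal N(V)\le\kappa\|V\|_1$ for all $V$. Weighted sums over layers of MARS, Frobenius, spectral, nuclear or entrywise $\ell^1$ norms are admissible, as are the corresponding $\ell^p$ sums. Here $\kappa$ depends only on the depth, the hidden widths and the layer weights. In particular, MARS-SP is covered with $p=1$, and $\ell^2$-SP with $p=2$.

**Tasks.** Fix a pre-trained network $U$ of depth $L>3p$. A *base task* consists of points $z_1,\dots,z_m$ with $\|z_k\|\le1$ and numbers $\pi_k\in[0,1]$ such that
$$\frac1m\sum_k\pi_kf_U(z_k)\ge\frac1\kappa. \tag{2}$$
This says that the pre-trained network is positively correlated with the task. We modify the base task by making positive labels rarer and appending faint features. Set
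$$q=(\log m)^{-3},\qquad \gamma=m^{(2p+1)/(L-3p)},\qquad S=\sqrt q\,m,\qquad M=\lceil m^3\gamma^4\rceil .$$
Append $m$ blocks of $M$ input coordinates, and let $W^0$ be $U$ with zero weights on them. Let $\xi_k$ equal $\sqrt{S/M}$ on block $k$ and zero on the other blocks. An example is generated by drawing $k$ uniformly and returning
$$x_k=\gamma^{-L}(z_k,\xi_k),\qquad y\sim\mathrm{Bernoulli}(q\pi_k). \tag{3}$$

**Theorem 1.** *Fix $U$, $\kappa\ge 1$ and $p\ge1$ with $L>3p$. For every base task, the following holds with probability $1-o(1)$ over $m$ examples drawn from (3). For every $\kappa$-admissible norm and every $\lambda\ge0$, every penalised flow satisfies*
$$\mathcal E(W(t))\ge(\log m)^{-11}\qquad\text{for all }t\ge0 .$$

The proof is in Appendix A. We make three observations.

(i) The norm, the multiplier and the stopping time may all be chosen with knowledge of the sample and of the test distribution.

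(ii) The tasks are statistically easy. The input scale cancels the product of the layer norms, so the bound of Gouk et al. for the MARS ball of radius $\gamma$ is $O(\sqrt{\log m/m})$. For deep networks this radius is only $m^{O(p/L)}$.

(iii) Some restriction on the penalty is unavoidable. A very high power imitates a constraint, and so does a multiplier that is adjusted by feedback during training.

## 4 Fine-Tuning with Projections

### 4.1 Exact Projection

Let $\mathcal C=\{W:\|W_j-W_j^0\|_\infty\le\gamma\text{ for all }j\}$. A *projected flow* starts at $W^0$, stays in $\mathcal C$, and satisfies at almost every time
$$\langle g-\dot W,\,W'-W\rangle\le0\qquad\text{for all }W'\in\mathcal C. \tag{4}$$
This models gradient descent with a Euclidean projection onto $\mathcal C$ after each step. All layers share one radius.

**Theorem 2.** *In the setting of Theorem 1, the following hold with probability $1-o(1)$ for every projected flow, with $C$ independent of $m$.*

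*(i) Let $\varphi$ be the ReLU, and fix $z$ with $\|z\|\le1$ and $f_U(z)\ge1/\kappa$. For the base task $z_k=z$, $\pi_k=1$, we have $\mathcal E(W(t))\le1/m$ for all $t\ge m^C$.*

*(ii) Let $\varphi$ be the identity. For every base task with $\pi_k=\langle\beta^*,z_k\rangle$ and $\|\beta^*\|_1\le\kappa$, we have $\limsup_{t\to\infty}\mathcal E(W(t))\le C\sqrt{\log m/m}$.*

The proof is in Appendix B. Every non-zero ReLU network satisfies the hypothesis of (i) for some $z$ and $\kappa$, if we allow the labels to be negated. Now take $p=1$ and $L\ge4$. Guaranteeing excess risk $\varepsilon$ on the tasks in (i) takes $1/\varepsilon$ examples when the MARS distance is constrained, and at least $\exp(\varepsilon^{-1/11})$ when it is penalised.

### 4.2 Rescaling and Layer-Wise Hyperparameters

Theorem 1 allows different multipliers in different layers only if their ratios are bounded. We now remove this restriction for one particular network. We also turn to MARS-PGM as Gouk et al. implemented it, where a row that leaves its $\ell^1$ ball is rescaled towards the centre. In continuous time, each row $w$ of this *rescaled flow* obeys
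$$\dot w=-\nabla_w\hat R-\mu_w(t)(w-w^0),\qquad \|w-w^0\|_1\le\gamma,$$
where $\mu_w\ge0$ vanishes unless the constraint is tight.

A *Euclidean method* is any flow of the form
$$\dot W_j=-\eta_j(t)\nabla_{W_j}\hat R-\lambda_j(t)(W_j-W_j^0),$$
where $\eta_j,\lambda_j\ge0$ are locally integrable and may depend on the data. This includes unregularised training, $\ell^2$-SP and $\ell^2$-PGM, with any schedule of learning rates, multipliers or layer freezing. By MARS-SP we mean subgradient flow on $\hat R+\sum_j\lambda_j\|W_j-W_j^0\|_\infty$, with arbitrary constants $\lambda_j\ge0$.

The network has $L\ge3$ layers and channels $0,\dots,m^3$. Its hidden ReLU layers are depthwise, meaning that their matrices are diagonal, and its head is dense. The pre-trained hidden weights are $m^{-2}$ in channel $0$ and $1$ in the other channels. The head starts at zero.

The task $\mathcal D_q$ returns $(e_0,0)$ with probability $1-q$. Otherwise it returns $(e_0+e_k,1)$, with $k$ uniform in $\{1,\dots,m^3\}$. Thus pre-training has suppressed the one feature that recurs.

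**Theorem 3.** *For $q\in\{1/2,1\}$ and large $m$, the following hold with probability at least $0.99$.*

*(i) Run the rescaled flow with $\gamma=m^{1/(2L)}$ until the mean training residual falls to $5/\sqrt m$. It stops in finite time, with $R\le q(1-q)+O(1/m)$.*

*(ii) For $q=1$, every Euclidean method has $R\ge0.99$ at all times.*

*(iii) For $q=1/2$, MARS-SP has $R\ge q(1-q)+1/10$ at all times, for all $\lambda_1,\dots,\lambda_L$.*

The proof is in Appendix C. A Euclidean regulariser that restrains the strong channels also restrains the weak one. MARS-PGM gives each hidden unit its own allowance, so the weak channel can grow while the others are held back. Unlike the MARS penalty, rescaling also never sets that channel's head weight to zero.

## 5 Conclusion

The advantage of projections over penalties cannot in general be removed by tuning the multiplier or the stopping time. For every non-zero pre-trained ReLU network of depth at least four, it can be exponential in the sample complexity. MARS-PGM can also outperform each of the other distance-based methods of Gouk et al. by a constant, however their layers are tuned.

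These are worst-case results for gradient flow, on tasks that depend on $m$. They do not show that the same mechanisms operate on image benchmarks. They also do not cover Adam, for which decoupled weight decay can itself act as a constraint (Xie and Li, 2024). Theorem 2 is proved only for exact projection and Theorem 3(i) only for rescaling, and we leave the comparison of those two steps open.

## References

- J. Bolte and E. Pauwels. Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning. *Mathematical Programming*, 2021.
- Y. Cao, Z. Chen, M. Belkin and Q. Gu. Benign overfitting in two-layer convolutional neural networks. *NeurIPS*, 2022.
- D. Davis, D. Drusvyatskiy, S. Kakade and J. Lee. Stochastic subgradient method converges on tame functions. *Foundations of Computational Mathematics*, 2020.
- S. Du, W. Hu and J. Lee. Algorithmic regularization in learning deep homogeneous models: layers are automatically balanced. *NeurIPS*, 2018.
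- D. Gissin, S. Shalev-Shwartz and A. Daniely. The implicit bias of depth: how incremental learning drives generalization. *ICLR*, 2020.
- H. Gouk, T. Hospedales and M. Pontil. Distance-based regularisation of deep networks for fine-tuning. *ICLR*, 2021.
- H. Ju, D. Li and H. Zhang. Robust fine-tuning of deep neural networks with Hessian-based generalization guarantees. arXiv:2206.02659, 2022.
- D. Li and H. Zhang. Improved regularization and robustness for fine-tuning in neural networks. arXiv:2111.04578, 2021.
- X. Li, Y. Grandvalet and F. Davoine. Explicit inductive bias for transfer learning with convolutional networks. *ICML*, 2018.
- K. Lyu and J. Li. Gradient descent maximizes the margin of homogeneous neural networks. *ICLR*, 2020.
- A. Ng. Feature selection, L1 vs. L2 regularization, and rotational invariance. *ICML*, 2004.
- L. Oneto, S. Ridella and D. Anguita. Tikhonov, Ivanov and Morozov regularization for support vector machine learning. *Machine Learning*, 2016.
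- M. Pezeshki et al. Gradient starvation: a learning proclivity in neural networks. *NeurIPS*, 2021.
- M. Taheri, F. Xie and J. Lederer. Statistical guarantees for regularized neural networks. *Neural Networks*, 2021.
- J. Tian et al. Trainable projected gradient method for robust fine-tuning. arXiv:2303.10720, 2023.
- M. Warmuth and S. Vishwanathan. Leaving the span. *COLT*, 2005.
- S. Xie and Z. Li. Implicit bias of AdamW: $\ell_\infty$ norm constrained optimization. arXiv:2404.04454, 2024.
- K. Zhang and Y.-X. Wang. Deep learning meets nonparametric regression: are weight-decayed DNNs locally adaptive? *ICLR*, 2023.
- L. Ziyin and M. Ueda. Exact phase transitions in deep learning. arXiv:2205.12510, 2022.

## A Proof of Theorem 1

Throughout, $m$ is large, and $c,C$ denote positive constants that depend only on $U$, $\kappa$ and $p$. Differential inequalities are meant almost everywhere.

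Put $\delta=1/\gamma$. Multiplying all weights by $\delta$ and all inputs by $\gamma^L$ preserves the outputs, and only rescales $\lambda$ and time. In this appendix and the next we therefore take
$$W^0=\delta U,\qquad x_k=(z_k,\xi_k),$$
and the constraint radius becomes $1$.

Write the sample as $(x_{k_i},y_i)$. Let $f_i=f_W(x_{k_i})$, $\|f\|_m^2=\frac1m\sum_if_i^2$ and $\hat q=\frac1m\sum_iy_i$. We measure progress by the amount by which the objective lies below the loss of the zero predictor:
$$E=\hat q-\hat R-\lambda\Omega=\frac2m\sum_iy_if_i-\|f\|_m^2-\lambda\Omega .$$
An absolutely continuous function has zero derivative almost everywhere on its zero set. Hence the chain rule holds along the flow for every choice of derivative at the kinks. It also holds for every subgradient of the convex function $\Omega$. This gives
$$\dot E=\|\dot W\|^2. \tag{5}$$

The first lemma limits how far the weights can grow for a given amount of progress.

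**Lemma 1.** *Let $k,\Lambda,h,r_0>0$. Let $E,r>0$ be absolutely continuous, with $\dot E\ge\dot r^2$, $r(0)\le r_0$ and $E(0)\ge hr_0^k$. Suppose that $r\dot r\ge k(E-\Lambda r^{2k})$ whenever $r>r_0$. Then, as long as $E\le h^2/(8\Lambda)$,*
$$r^k\le\sqrt2\,E/h\qquad\text{and}\qquad\Lambda r^{2k}\le E/4 .$$

*Proof.* Let $H=E/r^k$. Suppose that $E(t)\le h^2/(8\Lambda)$ and that $H^2\ge2\Lambda E$ on $[0,t]$. Whenever $r>r_0$ we have $r\dot r\ge kE(1-\Lambda E/H^2)>0$, so
$$\frac{k\dot r}{r}\le\frac{k\dot E}{r\dot r}\le\frac{\dot E}{E}\Big(1+\frac{2\Lambda E}{H^2}\Big).$$
Equivalently, $\frac{d}{dt}H^2\ge-4\Lambda\dot E$. Whenever $r\le r_0$ we have $H\ge h$. Integrating from the last such time gives
$$H(t)^2\ge h^2-4\Lambda E(t)\ge h^2/2\ge4\Lambda E(t).$$
This is strictly stronger than the supposition on $H$, which therefore persists by continuity. Both conclusions follow from the last display. ∎

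The second lemma describes the sample. Let $I$ be the set of indices $k$ that appear at least once with label $1$.

**Lemma 2.** *With probability $1-o(1)$, no index appears more than $\log m$ times, $\hat q\le1.1q$, and $E(0)\ge cq\delta^L$. On this event, every matrix $V$ satisfies*
$$\frac1m\sum_i\|Vx_{k_i}\|^2\le2\|V\|^2,\qquad \frac1m\sum_k\|Vx_k\|^2\le2\|V\|^2,$$
$$\frac1m\sum_{i:k_i\in I}\|Vx_{k_i}\|^2\le o(1)\|V\|^2,\qquad \sum_{k\in I}\|Vx_k\|^2\le2S\|V\|^2 .$$
*Moreover, for $k\notin I$, the projection of $x_k$ onto $\mathrm{span}\{x_l:l\in I\}$ has norm at most $\zeta=\sqrt{|I|/S}=o(1)$.*

*Proof.* A given index appears more than $\log m$ times with probability at most $(e/\log m)^{\log m}=o(1/m)$. The averages $\hat q$ and $\frac1m\sum_iy_if_U(z_{k_i})$ have variance $O(q/m)$. Their means are at most $q$ and at least $q/\kappa$, respectively. Chebyshev's inequality gives the bound on $\hat q$, and also $E(0)\ge q\delta^L/\kappa-C\delta^{2L}$.

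The vectors $\xi_k$ are orthogonal with squared norm $S$. A list of $n$ inputs, each repeated at most $\mu$ times, therefore has a Gram matrix of operator norm at most $n+\mu S$. The four inequalities follow, because $|I|\le1.1qm\le S$ and $S\log m=o(m)$.

Finally, the Gram matrix of $\{x_l:l\in I\}$ has all eigenvalues at least $S$, while $|\langle x_k,x_l\rangle|\le1$ for $k\ne l$. This bounds the projection. ∎

We now prove Theorem 1.

*Proof.* Work on the event of Lemma 2, and let $r=\|W\|$. Since $|f_W(x)|\le r^{L-1}\|W_1x\|$, the mean of $f_W^2$ is at most $2r^{2L}$, both on the sample and on the population. By (2) and Cauchy–Schwarz, $\frac1m\sum_k\pi_k^2\ge c$. As $|I|=o(m)$, it follows that
$$\frac1m\sum_{k\notin I}f_W(x_k)^2=o(q^2)\quad\Longrightarrow\quad\mathcal E(W)\ge cq^2\ge(\log m)^{-11}. \tag{6}$$

**Step 1: the multiplier must be small.** If $\|W-W^0\|<\delta$ at all times, then (6) applies at all times and we are done. Otherwise, consider a time at which $\|W-W^0\|=\delta$. Since $E>0$,
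$$\lambda(\delta/\kappa)^p\le\lambda\Omega\le2\|f\|_m\le C\delta^L,$$
so $\lambda\le C\gamma^{p-L}$. There are at most $CmM$ weights, so $\mathcal N(V)\le Cm^2\gamma^2\|V\|$. Hence, whenever $r\le1$,
$$\lambda\|G\|\le C\gamma^{p-L}(m^2\gamma^2)^p=C/m. \tag{7}$$
Let $T\le\infty$ be the first time at which $E=3q^2$.

**Step 2: the weights stay small until $T$.** We claim that for $t\le T$,
$$r^L\le CE/q,\qquad\text{and}\qquad r\|\dot W\|\ge E/2\ \text{ whenever }r>r_0. \tag{8}$$
Here $r_0=C_0\delta$. By admissibility we can choose the constant $C_0\ge\|U\|$ so that $r>r_0$ implies $\mathcal N(W-W^0)\ge\mathcal N(W^0)$. For such $r$,
$$\langle G,W\rangle\le p\,\mathcal N(W-W^0)^{p-1}\mathcal N(W)\le2p\,\Omega\le L\Omega .$$
Using (1), we obtain
$$r\dot r=\frac{2L}m\sum_i(y_i-f_i)f_i-\lambda\langle G,W\rangle\ge L(E-\|f\|_m^2)\ge L(E-2r^{2L}).$$
Lemma 1 therefore applies with $k=L$, $\Lambda=2$ and $h=\nu q$, for a constant $\nu\in(0,1]$. This proves (8) until $E$ reaches $E_1=\nu^2q^2/16$. At that time $r^L\le q$.

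For the range $E_1\le E\le3q^2$ we use the direction that memorises the positive labels. Let $V$ be the first-layer variation
$$V=\frac1S\sum_{k\in I}(W_1x_k)(0,\xi_k)^T .$$
Then $Vx_k=W_1x_k$ for $k\in I$, and $Vx_k=0$ otherwise. By Lemma 2 and (1), we have $\|V\|\le\sqrt2\,r$ and
$$\langle g,V\rangle=\frac2m\sum_{i:k_i\in I}(y_i-f_i)f_i\ge E-o(1)\,r^{2L}.$$
Let $C_1=2(48/\nu^2)^{2L}$. As long as $r^L\le C_1q$, this inequality and (7) give
$$r\|\dot W\|\ge\frac{E-o(q^2)}{\sqrt2}-\frac Cm\ge\frac E2 .$$
By (5), $\dot r/r\le\dot E/(r\|\dot W\|)\le2\dot E/E$. Integrating gives $r^L\le q(3q^2/E_1)^{2L}=C_1q/2$. So the condition $r^L\le C_1q$ persists until $T$, and (8) follows because $E\ge E_1$.

**Step 3: little is learned before $T$.** By (5) and (8), $\dot E\ge cq^2r^{2L-2}$ whenever $r>r_0$ and $t\le T$. Fix a finite $t\le T$, and let $t_1$ be the last time in $[0,t]$ at which $r\le q$. Since $q>r_0$ and $E\le3q^2$,
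$$\int_{t_1}^tr^{2L-2}\,ds\le C,\qquad\text{and hence}\qquad t-t_1\le Cq^{2-2L}. \tag{9}$$

Let $\Pi$ project onto the orthogonal complement of $\mathrm{span}\{x_l:l\in I\}$, and put $Z=W_1\Pi$. For $k\notin I$, Lemma 2 gives
$$|f_W(x_k)|\le r^{L-1}\big(\|Zx_k\|+\zeta r\big). \tag{10}$$
Examples with $k_i\in I$ do not move $Z$, and all other examples have label $0$. Writing $G_1$ for the first-layer part of $G$, we have
$$\dot Z=-\frac2m\sum_{i:k_i\notin I}f_i\,b_1(x_{k_i})x_{k_i}^T\Pi-\lambda G_1\Pi .$$
By duality, the first inequality of Lemma 2 implies $\|\frac1m\sum_iv_ix_{k_i}^T\|^2\le\frac2m\sum_i\|v_i\|^2$ for all vectors $v_i$. Combining this with (1), (7), (10) and $r\le Cq^{1/L}$ gives
$$\|\dot Z\|\le Cr^{2L-2}\big(\|Z\|+\zeta q^{1/L}\big)+C/m .$$
We have $\|Z(t_1)\|\le q$. Grönwall's inequality and (9) then yield
$$\|Z(t)\|\le C\big(q+\zeta q^{1/L}+q^{2-2L}/m\big)=o(q^{1/L}).$$
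By (10) and Lemma 2, the hypothesis of (6) holds at time $t$.

**Step 4: the network overfits at all times after $T$.** Write $f_i=q\pi_{k_i}+u_i$. For $t\ge T$, the monotonicity of $E$ gives
$$3q^2\le\frac1m\sum_i(2y_if_i-f_i^2)\le2q\hat q+\frac2m\sum_i(y_i-q\pi_{k_i})u_i\le2.2q^2+2\sqrt{2q}\,\|u\|_m .$$
The last step uses $\frac1m\sum_i(y_i-q\pi_{k_i})^2\le\hat q+q^2\le2q$. Thus $\|u\|_m^2\ge0.08q^3$. Each input has probability $1/m$ and appears at most $\log m$ times in the sample. Therefore
$$\mathcal E(W(t))\ge\frac{0.08\,q^3}{\log m}\ge(\log m)^{-11}. \qquad ∎$$

## B Proof of Theorem 2

We keep the normalisation and notation of Appendix A, with $E=\hat q-\hat R$, and work on the event of Lemma 2. Taking $W'=W(t\pm s)$ in (4) and letting $s\to0$ gives $\langle g-\dot W,\dot W\rangle=0$. So (5) still holds.

For large $m$, the set $\mathcal C$ contains every network whose layers have MARS norm at most $1/2$. Its members have layers of MARS norm at most $2$. The number of rows is fixed, so the Euclidean diameter of $\mathcal C$ is at most $C$. By (1), the quantity
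$$F=\frac2m\sum_i(y_i-f_i)f_i=E-\|f\|_m^2$$
equals $\langle g_j,W_j\rangle$ for every layer $j$.

*Proof of (i).* By Chebyshev's inequality, we may also assume that $(\hat q-q)^2\le1/(m\log m)$. Put $\theta=\delta^2/m$, which bounds every entry of $\xi_k$. Let $\bar h_j$ be the activations at the input $(z,0)$, and let $Q=\bar h_L$ be the output there. On $\mathcal C$ we have $\|h_j(x_k)-\bar h_j\|_\infty\le C\theta$ for all $j$ and $k$. Hence
$$E=Q(2\hat q-Q)+O(\theta),\qquad F=2Q(\hat q-Q)+O(\theta). \tag{11}$$

We first show that $E$ becomes much larger than $\theta$. Let $r=\|(W_2,\dots,W_L)\|$. While $r$ is below a small constant, the constraints on these layers are inactive, so
$$r\dot r=(L-1)F\ge(L-1)(E-\Lambda r^{2L-2})$$
for a constant $\Lambda$. Apply Lemma 1 with $k=L-1$, $r_0=r(0)$ and $h=cq\delta$. As long as $E\le h^2/(8\Lambda)$, it gives $r=o(1)$, so the constraints do remain inactive. It also gives $r\dot r\ge E(0)\ge cq\delta^L$. These two statements cannot both hold for longer than $C/(q\delta^L)$. After that time $E\ge cq^2\delta^2$. Since $\theta=o(q^2\delta^2)$, equation (11) then implies
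$$cq\delta^2\le Q\le2\hat q. \tag{12}$$

We next consider a nearly stationary point. Since $\int_0^\infty\|\dot W\|^2\le\hat q<1$, there is a time within a further $\theta^{-2}$ at which (4) holds and $\|\dot W\|\le\theta$. At this time, let
$$\bar b_j=\frac2m\sum_i(y_i-f_i)\,b_j(x_{k_i}).$$
Every $V$ with $\|V\|_\infty\le1/2$ satisfies $\langle g_j,V\rangle=\langle\bar b_j,V\bar h_{j-1}\rangle+O(\theta)$. Apply (4) to the network in which layer $j$ is replaced by the best such $V$. This gives the first inequality below, and (1) gives the second:
$$\tfrac12\|\bar b_j\|_1\|\bar h_{j-1}\|_\infty-C_2\theta\le F\le\|\bar b_j\|_1\|\bar h_j\|_\infty+C_2\theta. \tag{13}$$
Here $C_2$ is a constant. Suppose that $F\ge3C_2\theta$. Then (13) gives $\|\bar h_j\|_\infty\ge\|\bar h_{j-1}\|_\infty/4$ for every $j$, so $Q\ge4^{-L}\|z\|_\infty$. This contradicts (12), because $\hat q\to0$.

Thus $|F|\le3C_2\theta$, and (11) and (12) give $|\hat q-Q|\le C/(qm)$. The quantity $E=\hat q^2-(\hat q-Q)^2+O(\theta)$ never decreases, so $(\hat q-Q)^2=o(1/m)$ at all later times. At those times,
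$$\mathcal E\le\big(|Q-\hat q|+|\hat q-q|+C\theta\big)^2\le1/m .$$
All the waiting times are polynomial in $m$, and remain so when the normalisation is undone. ∎

*Proof of (ii).* By (5) and compactness, the flow has a limit point $W$ at which (4) holds with $\dot W=0$. Write $f_W(x)=\langle\beta,x\rangle$, and put
$$v=\frac2m\sum_i(y_i-f_i)x_{k_i}.$$
Then $g_j=b_jh_{j-1}(v)^T$, where $b_j$ does not depend on the input. We have $\beta\neq0$ because $E>0$, and hence $b_j\ne0$. As in (13),
$$\tfrac12\|b_j\|_1\|h_{j-1}(v)\|_\infty\le F\le\|b_j\|_1\|h_j(v)\|_\infty .$$
It follows that $\langle\beta,v\rangle=F\ge2^{-L}\|v\|_\infty$. Regard $\hat R$ as a convex function of $\beta$, with gradient $-v$. Every $\beta'$ with $\|\beta'\|_1\le2^{-L}$ then satisfies
$$\hat R(\beta')\ge\hat R(\beta)+\langle\beta-\beta',v\rangle\ge\hat R(\beta).$$
For large $m$ this applies to the regression function $\beta'=(q\beta^*,0)$. Thus the training loss converges to at most that of the regression function.

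Every network in $\mathcal C$ has $\|\beta\|_1\le2^L$, the inputs have entries in $[-1,1]$, and their dimension is polynomial in $m$. Apply Hoeffding's inequality to each second moment of $(x,y)$ and take a union bound. This gives $\sup_{\mathcal C}|R-\hat R|\le C\sqrt{\log m/m}$ with probability $1-o(1)$, which completes the proof. ∎

## C Proof of Theorem 3

In this appendix $\delta=m^{-2}$, and constants depend only on $L$. With probability at least $0.99$, the positive examples use distinct channels and their proportion $\hat q$ satisfies $|\hat q-q|\le10/\sqrt m$. We assume this from now on.

Every regulariser under consideration moves a weight only towards its initial value. Unseen channels therefore keep a zero head weight. Let $s_1,\dots,s_L$ be the weights of channel $0$, and $Q$ its output. Let $a_1,\dots,a_L$ be the weights of a seen channel, and $P$ its output. The residual on that channel's example is $\rho=1-P-Q$, and we write $\sigma$ for the mean residual over the sample. While the hidden weights are positive,
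$$Q=\prod_js_j,\qquad P=\prod_ja_j,\qquad -\frac{\partial\hat R}{\partial s_j}=2\sigma\prod_{i\ne j}s_i,\qquad -\frac{\partial\hat R}{\partial a_j}=\frac2m\rho\prod_{i\ne j}a_i .$$
A positive test example uses a seen channel with probability at most $m^{-2}$. Hence
$$R\ge(1-m^{-2})\big(q(1-q)+(Q-q)^2\big), \tag{14}$$
and equality holds up to $O(m^{-2})$ when the outputs are bounded.

*Proof of (i).* The seen channels solve the same equations from the same initial state, so they coincide. Thus $\sigma=\hat q(1-P)-Q$. Put $\varepsilon=5/\sqrt m=5\gamma^{-L}$.

While $\sigma>\varepsilon$, we have $s_L\ge0$, and the hidden weights $s_j$ do not decrease. Also $\hat q\rho=\sigma+(1-\hat q)Q>0$, so the same is true of the seen channels. It follows that $\rho,\sigma,Q\in[0,1]$.

Let $A$ and $B$ be the products of the hidden weights in a seen channel and in channel $0$. Both are at most $(1+\gamma)^{L-1}\le2\gamma^{L-1}$. The constraint on the head therefore gives $P\le2\gamma^L/(\hat qm)=O(m^{-1/2})$. At almost every time at which that constraint is tight, the $\ell^1$ norm of the head has zero derivative. So its multiplier satisfies $\mu\gamma\le2\hat q\rho A+2\sigma B\le8\gamma^{L-1}$, and
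$$\dot s_L\ge2\varepsilon B-8\gamma^{L-2}s_L .$$

Suppose that $\sigma>\varepsilon$ for ever. Then $s_L$ is eventually bounded away from zero. Every hidden weight $s_j$ therefore reaches its upper limit $\delta+\gamma$ and stays there. From then on $B\ge\gamma^{L-1}$ and $s_L\le1/B$, which gives $\dot s_L\ge10/\gamma-8/\gamma>0$. This contradicts the boundedness of $s_L$.

The flow therefore stops, with $Q=\hat q(1-P)-\varepsilon=q+O(m^{-1/2})$. ∎

*Proof of (ii).* Here $\hat q=1$. The seen channels coincide by uniqueness, so $\sigma=\rho$.

Temporarily replace $\rho$ by $\max(\rho,0)$ in the equations. Then no weight falls below its initial value. Moreover, no weight increases while $\rho<0$, so $\rho$ never becomes negative. The modified solution is therefore the true solution.

Let $d_j=s_j-\delta a_j$, which is zero initially for every $j$. Then
$$\dot d_j=2\eta_j\rho\Big(\prod_{i\ne j}s_i-\frac\delta m\prod_{i\ne j}a_i\Big)-\lambda_jd_j\le2\eta_j\rho\Big(\prod_{i\ne j}s_i-\prod_{i\ne j}\delta a_i\Big)-\lambda_jd_j,$$
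because $\delta^{L-1}\le\delta/m$. On any compact time interval, the last bracket is at most a constant times $\sum_i\max(d_i,0)$. Grönwall's inequality gives $d_j\le0$ at all times. Hence $0\le Q\le\delta^LP\le\delta^L$, and (14) finishes the proof. ∎

*Proof of (iii).* Let $\Phi$ be the penalty and $J=\hat R+\Phi$. Then $\dot J=-\|\dot W\|^2$ and $J\le1$, so $|\sigma|\le1$. The head is a single row, so its penalty is $\lambda_L$ times its $\ell^1$ norm.

Suppose first that $\lambda_L>2\delta^{L-1}$. As long as $2\prod_{j<L}s_j<\lambda_L$, the weight $s_L$ stays at zero. The hidden weights $s_j$ then receive no gradient and stay at $\delta$. So $Q=0$ for ever, and (14) gives the claim.

Now suppose that $\lambda_L\le2\delta^{L-1}\le2m^{-4}$. We show that $J(T)\le0.01$ at time $T=Km$, for a large constant $K$. Since $2T(2\delta)^{L-1}<\delta$, each $s_j$ moves by less than $\delta$ on $[0,T]$. Thus $|Q|\le(2\delta)^L$ on this interval.

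Consider any seen channel, up to time $T$ or until its residual $\rho$ first vanishes. Its hidden weights are at least $1$, and $0\le a_L\le P\le2$. For $j<L$ we have $\frac d{dt}(a_j^2-a_L^2)\le2\lambda_La_L$, so $a_j^2\le6$. Consequently $\dot P\le C\rho/m$, which implies
$$\rho\ge e^{-CK}-2(2\delta)^L>0 .$$
These bounds therefore hold on all of $[0,T]$.

The equation for the head gives $\rho\le\frac m2(|\dot a_L|+\lambda_L)$. Squaring and summing over the seen channels yields $\hat R\le\frac m2\|\dot W\|^2+o(1)$, and hence
$$\frac1T\int_0^T\hat R\,dt\le\frac1{2K}+o(1).$$
With $\Delta=W-W^0$, the homogeneity of the penalty gives
$$\Phi=\langle g,\Delta\rangle-\tfrac12\tfrac d{dt}\|\Delta\|^2 .$$
Each seen channel contributes at most $2L\rho P/m$ to $\langle g,\Delta\rangle$, and channel $0$ contributes $o(1)$. Thus $\langle g,\Delta\rangle\le4L\sqrt{\hat R}+o(1)$. For large $K$ and $m$ we conclude that
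$$J(T)\le\frac1T\int_0^TJ\,dt\le\frac1{2K}+\frac{4L}{\sqrt{2K}}+o(1)\le0.01 .$$

At every later time, the negative examples give $(1-\hat q)Q^2\le J\le0.01$, so $|Q|\le0.15$. The same bound holds before $T$. By (14), $R\ge1/4+1/10$ at all times. ∎
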